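# Goodness-of-fit rates and adaptive confidence balls for quantile regression with quantile-based asymmetric densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the quantile regression model of Gijbels, Karim and Verhasselt, the error density consists of two rescaled halves of a symmetric reference density, joined at the $\alpha$th quantile. We show that the join can reveal the error of a fitted curve, and we determine by how much. The index $\alpha$ and the reference density are known, and the quantile curve is $s$-Hölder on $[0,1]^d$. The scale function and design density are unknown, and only assumed bounded away from zero and infinity. For the normal reference and for a class of peaked references, we find the exact order of the minimax separation radius, and of the radius of honest confidence balls, in $L_q$ for $1\le q\le2$.

For the Laplace reference and $s<d/2$, the separation radius is $n^{-1/3}$ in $L_1$ and $n^{-(2s+d)/(4s+4d)}$ in $L_2$. Both are polynomially smaller than under Gaussian noise. Confidence balls then adapt up to smoothness $d$ and $s+d/2$ respectively, instead of $2s$. For the normal reference and $s<d/4$, the radius is $n^{-1/4}(\ln n)^{1/8}$ if $\alpha\ne1/2$, but $n^{-2s/(4s+d)}$ if $\alpha=1/2$. At and above these smoothness thresholds, the Gaussian rate cannot be improved.

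*Keywords:* Adaptive confidence sets, Asymmetric Laplace density, Minimax testing, Two-piece densities

## 1. Introduction

Inference in nonparametric regression requires a statement about the distance between a fitted curve and the true one, bias included. For Gaussian white noise the limits on such statements are well understood. Over a Hölder ball of smoothness $s$ in dimension $d$, a departure from a given curve can be detected in $L_q$, $1\le q\le2$, once its size exceeds a multiple of $n^{-2s/(4s+d)}$, and not before [3]. Consequently, an $L_2$ confidence ball that is valid for smoothness $s$ can shrink at the optimal estimation rate only up to smoothness $2s$ [4, 5, 6]. In regression with known error variance, the radius $n^{-1/4}$ is also available, without any smoothness [7, 8, 9]. Sign-based tests for quantile regression are studied in [10, 11].

Gijbels, Karim and Verhasselt [1] model the conditional density of the response by the quantile-based asymmetric (QBA) family of [2]. They estimate its location and scale functions by local likelihood. Their confidence bands rest on asymptotic normality and an estimated bias. In their analysis, the lack of smoothness of the density at the quantile is a technical obstacle.

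The singularities considered here leave the Fisher information finite, and the minimax estimation rates are the Gaussian ones; see [12] for general results of this kind. This differs from regression with discontinuous error densities [13]. Under further regularity, which fails in the range where we obtain faster rates, regression is even asymptotically equivalent to its Gaussian counterpart [14].

We ask how far the singularity can improve tests and confidence sets for the $\alpha$th quantile curve. For known $\alpha$ and reference density, an unknown bounded scale function and $1\le q\le2$, the answers are as follows.

- For a reference with a peak of order $|z|^\kappa$, $1/2<\kappa<3/2$, the Gaussian rate can be improved exactly when $s<d/(4\kappa-2)$. The optimal rate then depends on $q$, with a transition at $q=\kappa+1/2$. Knowing the scale function would not improve it.
- For such a reference, $L_1$ confidence balls adapt up to smoothness $\max\{2s,d/(2\kappa-1)\}$. This range becomes arbitrarily long as $\kappa\downarrow1/2$.
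- For the normal reference, asymmetry itself is informative. If $s<d/4$ and the scale is merely measurable, every $\alpha\ne1/2$ gives a polynomially faster rate than $\alpha=1/2$.

Several of our tools are borrowed. Dividing by a characteristic function comes from deconvolution [15], and trigonometric approximation of $|u|^q$ is used in [16]. The second moment method with sparse priors is Ingster's [3], and the sample splitting follows [5]. The rate $n^{-2s/(4s+d)}$ is included for comparison only. Its lower bound for symmetric normal errors adapts the moment matching of [17, 18]. The new contributions are the rates in Cases II and III of Section 4, with their lower bounds, and the resulting ranges of adaptation.

Section 2 recalls the sign-based statistic, and Section 3 introduces two statistics that use the join. Section 4 states the rates, and Section 5 treats confidence balls. Section 6 discusses limitations. All proofs are in the Supplementary Material.

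## 2. Sign-based lack-of-fit statistics

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in[0,1]^d$. Let $\mu(x)$ be the conditional $\alpha$th quantile of the response and $\mu_0$ a candidate curve. Put

$$g=\mu-\mu_0,\qquad R_i=Y_i-\mu_0(X_i),\qquad w(y)=\alpha-\mathbb I(y<0),\qquad \rho_\alpha(y)=yw(y).$$

Given a threshold $t\in(0,1]$, divide $[0,1]^d$ into cubes of side $h=1/\lceil(c_0t)^{-1/s}\rceil$, where $c_0$ is a small constant. Let $\Pi(x,x')$ be the kernel of the orthogonal projection in $L_2([0,1]^d)$ onto the functions that are polynomials of degree less than $s$ on each cube. A local polynomial version of the statistic of [10] is

$$U=\frac1{n(n-1)}\sum_{i\ne j}w(R_i)w(R_j)\Pi(X_i,X_j).\tag{1}$$

It controls $\int g^2\,\mathbb I(|g|>t)$ up to noise of order $n^{-1}t^{-d/(2s)}$. Bounding the rest of $\int g^2$ by $t^2$ and optimizing over $t$ gives the Gaussian rate. To do better, we must measure the part of $g$ that lies below $t$.

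## 3. Statistics based on the quantile-based density

### 3.1. The model

Let $f$ be a symmetric unimodal reference density and let $v=\alpha(1-\alpha)$. The standard QBA density is $p(y)=2vf(\rho_\alpha(y))$, and the model of [1] is

$$Y=\mu(X)+\phi(X)\varepsilon,\qquad \varepsilon\sim p\ \text{ independent of }X.\tag{2}$$

In the notation of [1], $\theta_1=\mu$ and $\theta_2=\ln\phi$. We supplement (1) with a statistic

$$T=\frac1n\sum_{i=1}^nK(R_i),$$

which involves no smoothing in the covariate.

### 3.2. Peaked reference densities

Suppose $f(z)=H(|z|^\kappa)$, with $H$ smooth and $H'(0)<0$. Under Assumption (A2) below, the characteristic function of $p$ satisfies $\widehat p(\zeta)\sim A_1\zeta^{-1-\kappa}$ as $\zeta\to+\infty$, where

$$A_1=2vH'(0)\Gamma(1+\kappa)\left\{\alpha^\kappa e^{\mathrm i\pi(1+\kappa)/2}+(1-\alpha)^\kappa e^{-\mathrm i\pi(1+\kappa)/2}\right\}.$$

Exact deconvolution is not available, because $\phi$ is unknown. We divide by the leading term only and remove the other terms by extrapolation over frequencies. For an integer $J$ and a number $M>1$, define $\lambda_0=1,\lambda_1,\dots$ by

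$$\sum_l\lambda_lz^l=\prod_{e\in\mathcal E}(1-M^{-e}z),\qquad \mathcal E=\{j\kappa:0\le j<J\}\cup\{j\kappa-1:1\le j<J\}.\tag{3}$$

With $\zeta_l=\zeta M^{-l}$ and a frequency band $[Z_0,Z_1]$, set

$$K(y)=-\int_{Z_0}^{Z_1}\sum_l\lambda_l\,\mathrm{Re}\left\{A_1^{-1}\zeta_l^{1+\kappa}e^{\mathrm i\zeta_ly}\right\}\frac{d\zeta}{\zeta^{1+q}}.\tag{4}$$

*Illustrative example: the asymmetric Laplace density.* Here $\widehat p(\zeta)=v/\{(\alpha-\mathrm i\zeta)(1-\alpha+\mathrm i\zeta)\}$, so $\kappa=1$ and $A_1=v$. The main term of $\mathbb E\{K(R)\mid X\}$ is $\phi^{-2}\int_{Z_0}^{Z_1}(1-\cos\zeta g)\zeta^{-1-q}d\zeta$. For $q<2$ this is a truncated integral representation of a multiple of $\phi^{-2}|g|^q$. The unknown scale survives only as a positive weight.

### 3.3. The normal reference density

For normal $f$, the density $p$ is continuously differentiable, and $p''$ jumps at zero exactly when $\alpha\neq1/2$. Fix a nonzero, nonnegative $\chi\in C_c^\infty(1,2)$ and let $k(z)=\int\chi(\xi)\sin(\xi z)\,d\xi$. For a frequency $\zeta$, set

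$$K(y)=(1-2\alpha)\,\zeta\,w(y)\,k\{\zeta\rho_\alpha(y)\}.\tag{5}$$

In the QBA family, $w(\varepsilon)$ has mean zero and is independent of $\rho_\alpha(\varepsilon)$. Hence $K(R)$ has mean zero when $g=0$, whatever the scale function.

## 4. Asymptotic results

### 4.1. Notations and assumptions

Let $\underline s$ be the largest integer strictly below $s$. The Hölder ball $\Sigma(s,L)$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\underline s$ are bounded by $L$, and whose derivatives of order $\underline s$ are $(s-\underline s)$-Hölder with constant $L$. Norms $\|\cdot\|_q$ refer to Lebesgue measure.

Fix $\alpha\in(0,1)$, $d\ge1$, $s>0$, $L>0$, $B>1$ and $q\in[1,2]$. Procedures and constants $c,C$ may depend on these, on $f$ and on the error level. We assume (A1) together with either (A2) or (A2′).

**(A1)** Model (2) holds with $\mu\in\Sigma(s,L)$. The scale function $\phi$ and the design density $f_X$ are measurable, with values in $[1/B,B]$. The set of such triples $(\mu,\phi,f_X)$ is denoted by $\mathcal M_s$.

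**(A2)** We have $f(z)=H(|z|^\kappa)$, where $1/2<\kappa<3/2$, $H\in C^\infty[0,\infty)$ is positive and $H'(0)<0$. Every derivative of $f$ is integrable on $[1,\infty)$, and

$$\sup_{|u|\le1/2}\int_1^\infty\frac{f'(z+u)^2+f''(z+u)^2}{f(z)}\,dz<\infty.$$

**(A2′)** The density $f$ is standard normal.

Assumption (A2) holds for $f\propto e^{-|z|^\kappa}$, and in particular for the Laplace density. Put $a=\kappa+1/2$ under (A2) and $a=2$ under (A2′). Further, let

$$D=d/s,\qquad s_*=d/(4a-4).$$

The rate $r_n$ and the tuning parameters are defined in three cases.

**Case I:** $s\ge s_*$, or (A2′) holds with $\alpha=1/2$. Then

$$r_n=n^{-2s/(4s+d)},$$

and we take $t=r_n$ and $K=0$.

**Case II:** (A2) holds and $s<s_*$. Then $t=n^{-1/(4-2a+D)}$ and

$$r_n=\begin{cases}n^{-1/(2a)}&\text{if }1\le q<a,\\ (n^{-1}\ln n)^{1/(2a)}&\text{if }q=a,\\ \left(n^{-1/2}t^{\,q-a}\right)^{1/q}&\text{if }a<q\le2.\end{cases}$$

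We use (4) with $J\kappa\ge4+D$, a large constant $M$ and $Z_0=1/t$. The upper frequency is $Z_1=2n^{1/(2a)}$ if $q<2$, and $Z_1=2/t$ if $q=2$.

**Case III:** (A2′) holds, $\alpha\ne1/2$ and $s<d/4$. Then

$$r_n=n^{-1/4}(\ln n)^{1/8},$$

and we take $t=n^{-1/D}$ and use (5) with $\zeta=2B\sqrt{\ln n}$.

In constructing the statistics, we replace $q$ by $2$ in Cases I and III, and we replace $q=1$ by $(1+a)/2$ in Case II. This leaves $r_n$ unchanged and can only increase $\|g\|_q$. With this convention, define

$$\widehat r=C_\gamma\left\{T_++\Xi(U_+)+r_n^q\right\}^{1/q},\qquad \Xi(x)=\min(t^{q-2}x,\;x^{q/2}).\tag{6}$$

### 4.2. Upper and lower bounds

The first theorem says that $\widehat r$ is an upper confidence bound for the error of any candidate curve in the Hölder ball.

**Theorem 4.1.** Assume (A1), and (A2) or (A2′). For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for all large $n$, uniformly over $\mathcal M_s$ and $\mu_0\in\Sigma(s,L)$,

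$$\mathbb P(\|\mu-\mu_0\|_q\le\widehat r)\ge1-\gamma,\qquad \mathbb E\,\widehat r\le C(\|\mu-\mu_0\|_2+r_n).$$

**Theorem 4.2.** Assume (A2) or (A2′), and let $\mu_0\in\Sigma(s,L/2)$. For each $\eta>0$ there is $c>0$ such that, for all large $n$, there are two priors on $\mathcal M_s$ with the following properties:

(i) the first is carried by $\{\mu=\mu_0\}$, and the second by $\{\|\mu-\mu_0\|_q\ge cr_n\}$;

(ii) the two marginal laws of the sample are within $\eta$ in total variation.

Both priors use the uniform design. Under (A2), and under (A2′) with $s\ge d/4$, both have $\phi\equiv1$.

Let $r_n^*$ be the infimum of all $r$ for which some test of $\mu=\mu_0$ against $\|\mu-\mu_0\|_q\ge r$ has maximal errors of the two kinds, over $\mathcal M_s$, summing to at most $\gamma$.

**Theorem 4.3.** Assume (A1), and (A2) or (A2′). For every $\gamma\in(0,1)$ and $\mu_0\in\Sigma(s,L/2)$, we have $r_n^*\asymp r_n$.

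**Remark 4.1.** For the Laplace reference and $s<d/2$, the $L_2$ rate is $n^{-(2s+d)/(4s+4d)}$. It is polynomially smaller than both $n^{-2s/(4s+d)}$ and $n^{-1/4}$. The least favourable departures are rare bumps of height $t$, which is much larger than $r_n$.

## 5. Adaptive confidence balls

A ball $\{m:\|m-\widehat\mu\|_q\le\widehat r\}$ with data-dependent centre and radius is *honest* if it contains $\mu$ with probability at least $1-\gamma$ everywhere on $\mathcal M_s$. For $s'\ge s$, let $\mathcal M_{s,s'}$ be the part of $\mathcal M_s$ on which $\mu\in\Sigma(s',L)$.

Compute any estimator $\widehat\mu$ with values in $\Sigma(s,L)$ from one half of the sample. Then compute (6) from the other half, with $\mu_0=\widehat\mu$. By Theorem 4.1 the resulting ball is honest for large $n$, and

$$\mathbb E\,\widehat r\le C(\mathbb E\|\widehat\mu-\mu\|_2+r_n).\tag{7}$$

This applies to the estimator of [1] with any data-driven bandwidth, after $L_2$ projection onto $\Sigma(s,L)$. With a suitable centre, the construction is optimal.

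**Theorem 5.1.** Assume (A1), and (A2) or (A2′). Let $0<\gamma<1/2$ and $S>s$.

(i) For all large $n$ there is an honest ball such that, for all $s'\in[s,S]$,

$$\sup_{\mathcal M_{s,s'}}\mathbb E\,\widehat r\le C\{n^{-s'/(2s'+d)}+r_n\}.$$

(ii) For each $s'\in[s,S]$ and all large $n$, every honest ball satisfies the reverse inequality, with a constant $c>0$ in place of $C$.

Honest balls can therefore attain the estimation rate throughout $[s,S]$ if and only if $r_n=O(n^{-S/(2S+d)})$. Table 1 spells out this condition.

*Table 1: Necessary and sufficient conditions for adaptation over $[s,S]$.*

| Reference density | $L_1$ balls | $L_2$ balls |
|---|---|---|
| Normal, $\alpha=1/2$ | $S\le2s$ | $S\le2s$ |
| Normal, $\alpha\ne1/2$ | $S\le2s$ or $S<d/2$ | $S\le2s$ or $S<d/2$ |
| Laplace | $S\le\max(2s,d)$ | $S\le\max(2s,s+d/2)$ |
| (A2) | $S\le\max\{2s,d/(2\kappa-1)\}$ | $S\le\max\{2s,(3-2\kappa)s+d/2\}$ |

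## 6. Further discussion

The gains require low smoothness relative to the dimension, or a sharp peak. Take $s=2$, as for local linear fitting. The Gaussian rate is then improved when $d\ge5$ for the Laplace reference, and when $d\ge9$ for the normal reference with $\alpha\ne1/2$. For $d=1$ it is improved when $\kappa<5/8$. For the univariate Laplace and normal models of [1] with $s=2$, Theorem 4.2 shows that the join gives no improvement in rate.

For the normal reference and $s<d/4$, our lower bounds use rough scale functions, and we do not claim them for a smooth scale. We have not treated $q>2$, uniform bands, unknown $\alpha$, or the logistic and Student references. The constant in (6) is not calibrated for finite samples.

---

# SUPPLEMENTARY MATERIAL

Section S1 proves Theorem 4.1, Section S2 proves Theorem 4.2, and Section S3 proves Theorems 4.3 and 5.1. Throughout, $n$ is sufficiently large.

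## S1. The upper bound

### S1.1. Necessary lemmas

In this section $q$ follows the convention preceding (6), so that $1<q\le2$. Note that $g\in\Sigma(s,2L)$. Put

$$\sigma=n^{-1}t^{-D/2},\qquad G=\int g^2\,\mathbb I(|g|>t).$$

**Lemma S1.1.** If $c_0$ is small enough, then

$$cG\le\mathbb EU\le C\|g\|_2^2,\qquad \mathrm{Var}(U)\le C(\sigma\,\mathbb EU+\sigma^2).$$

*Proof.* We have $\mathbb E\{w(R)\mid X=x\}=\int_{-g(x)/\phi(x)}^0p$. Since $p$ is positive and continuous, the product of this function with $f_X$ equals $\omega g$ for some function $\omega$ with $c\le\omega\le C$. Thus

$$\mathbb EU=\|\Pi(\omega g)\|_2^2\le C\|g\|_2^2.$$

Consider a cube $Q$ on which $\sup|g|>t$, and write $\|\cdot\|_Q$ for the norm of $L_2(Q)$. A Taylor polynomial $P$ of $g$ satisfies $\sup_Q|g-P|\le Cc_0t$. For small $c_0$, equivalence of norms on polynomials gives $\|P\|_Q\ge ch^{d/2}t$. Hence $\|g-P\|_Q\le Cc_0\|P\|_Q$, and

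$$\|\Pi(\omega g)\|_Q\|P\|_Q\ge\int_Q\omega gP\ge(c-Cc_0)\|P\|_Q^2.$$

It follows that $\|\Pi(\omega g)\|_Q\ge c\|g\|_Q$. Squaring and summing over these cubes gives $\mathbb EU\ge cG$.

Finally, $|w|\le1$ and $\iint\Pi^2\le Ch^{-d}$. Hoeffding's variance formula gives $\mathrm{Var}(U)\le C(n^{-1}\mathbb EU+n^{-2}h^{-d})$. Now use $n^{-1}\le\sigma$ and $h^d\asymp t^D$. ∎

**Lemma S1.2.** Under (A2) we have $A_1\neq0$. There are constants $A_2,A_3,\dots$ such that, for every $J$,

$$\widehat p(\zeta)=\sum_{j=1}^JA_j\zeta^{-1-j\kappa}+O(\zeta^{-1-(J+1)\kappa})\qquad\text{as }\zeta\to+\infty.$$

*Proof.* Let $\vartheta$ be smooth, compactly supported and equal to one near zero. Erdélyi's lemma [19, Section 2.8] gives, for $\lambda\ge0$ and every $N$,

$$\int_0^\infty y^\lambda\vartheta(y)e^{\pm\mathrm i\zeta y}dy=\Gamma(1+\lambda)e^{\pm\mathrm i\pi(1+\lambda)/2}\zeta^{-1-\lambda}+O(\zeta^{-N}).$$

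On each half-line, expand $p$ in powers $|y|^{j\kappa}$ by Taylor's formula for $H$, and subtract these terms multiplied by $\vartheta(|y|)$. With enough terms, the remainder has any prescribed number of integrable derivatives on $\mathbb R$, so its Fourier transform is negligible.

The two terms with $j=0$ cancel. The terms with $j=1$ give $A_1$, whose real part is a nonzero multiple of $\sin(\pi\kappa/2)$. ∎

**Lemma S1.3.** Let $m(u)=\mathbb EK(u+\phi\varepsilon)$. In all three cases, uniformly in $|u|\le2L$ and $\phi\in[1/B,B]$:

(a) $|m(u)|\le C(|u|^q+r_n^q)$;

(b) $m(u)\ge c|u|^q-Cr_n^q$ if $|u|\le t$;

(c) $\int K^2\le Cnr_n^{2q}$;

(d) $t^{q-2}\sigma\le Cr_n^q$.

*Proof. Case I.* Here $K=0$, $t=r_n$ and $\sigma=r_n^2$, so all four statements hold.

*Case II.* The condition $s<s_*$ means $D>4a-4$. Hence $t\ge n^{-1/(2a)}$ and $Z_1\ge2Z_0$. Also $\sigma=n^{-1/2}t^{2-a}$, which gives (d). Plancherel's identity, applied to each term in (4), gives

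$$\int K^2\le C\int_{Z_0}^{Z_1}\zeta^{2(a-q)-1}d\zeta\le Cnr_n^{2q}.$$

This is (c).

Let $W(z)=\min(z^2,|z|)$. Then

$$1-\cos z\le W(z),\qquad |e^{\mathrm iz}-1-\mathrm iz|\le2W(z),\qquad W(z/M^l)\le M^{-l}W(z).$$

By Lemma S1.2,

$$A_1^{-1}\zeta_l^{1+\kappa}\,\mathbb Ee^{\mathrm i\zeta_l(u+\phi\varepsilon)}=\phi^{-1-\kappa}\sum_{j=0}^{J-1}\frac{A_{j+1}}{A_1}(\phi\zeta_l)^{-j\kappa}e^{\mathrm i\zeta_lu}+O(\zeta^{-J\kappa}).$$

Multiply by $-\lambda_l$, sum over $l$ and take real parts. By (3), $\sum_l\lambda_l\zeta_l^{-e}=0$ for every $e\in\mathcal E$.

In the terms with $j\ge1$ we may therefore replace $e^{\mathrm i\zeta_lu}$ by $e^{\mathrm i\zeta_lu}-1-\mathrm i\zeta_lu$. For $\zeta\ge1/t$, these terms are bounded by $C_Mt^\kappa W(\zeta u)$.

The term with $j=0$ equals $\phi^{-1-\kappa}\sum_l\lambda_l(1-\cos\zeta_lu)$. Its part with $l\ge1$ is bounded by $C\eta_MW(\zeta u)$, where

$$\eta_M=\sum_{l\ge1}|\lambda_l|M^{-l}\le\prod_{e\in\mathcal E}(1+M^{-1-e})-1.$$

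Every $e\in\mathcal E$ exceeds $-1$, so $\eta_M\to0$ as $M\to\infty$.

Define

$$I(u)=\int_{Z_0}^{Z_1}(1-\cos\zeta u)\frac{d\zeta}{\zeta^{1+q}},\qquad V(u)=\int_{Z_0}^{Z_1}W(\zeta u)\frac{d\zeta}{\zeta^{1+q}}.$$

Since $t^{J\kappa}\le1/n$, we have shown that

$$|m(u)-\phi^{-1-\kappa}I(u)|\le(C\eta_M+C_Mt^\kappa)V(u)+C_M/n.\tag{S.1}$$

Moreover, $I(u)\le V(u)\le C|u|^q$. For $1<q<2$ this follows by extending the integral to $(0,\infty)$. For $q=2$ it follows from $W(z)\le z^2$ and $Z_1=2Z_0$. This proves (a).

Now let $|u|\le t$, and distinguish two situations.

- If $Z_1|u|>2$, the band contains $[1/|u|,2/|u|]$. Hence $I(u)\ge c|u|^q\ge c'V(u)$.
- If $Z_1|u|\le2$, then $1-\cos\zeta u\ge c(\zeta u)^2$ on the whole band, so again $I(u)\ge cV(u)$. For $q=2$ this also gives $I(u)\ge cu^2$. For $q<2$ we have $|u|\le n^{-1/(2a)}\le r_n$.

In both situations $I(u)\ge cV(u)$ and $I(u)\ge c|u|^q-Cr_n^q$, with constants that do not depend on $M$. Choosing first $M$ and then $n$ large in (S.1) proves (b).

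*Case III.* Here $q=2$ and $\sigma=n^{-1/2}$, which gives (d). The function $k$ is a Schwartz function, so $\int K^2\le C\zeta$, which gives (c). Also $\int_0^\infty k=\int\chi(\xi)\xi^{-1}d\xi>0$.

For integrable $F$,

$$\int w(y)^jF(\rho_\alpha(y))\,dy=\{\alpha^{j-1}+(-1)^j(1-\alpha)^{j-1}\}\int_0^\infty F.\tag{S.2}$$

The factor in braces is $0$, $1$ and $2\alpha-1$ for $j=1,2,3$ respectively.

Let $f_\phi$ be the $N(0,\phi^2)$ density. The density of $\phi\varepsilon$ is $p_\phi=2vf_\phi\circ\rho_\alpha$. Because $f_\phi'(0)=0$, its weak derivatives are

$$p_\phi^{(j)}=2vw^j\,(f_\phi^{(j)}\circ\rho_\alpha),\qquad j=1,2.$$

We have $m(u)=\int K(y)p_\phi(y-u)\,dy$, and (S.2) gives $m(0)=0$. Next,

$$\int_0^\infty\sin(\xi\zeta z)f_\phi'(z)\,dz=-\tfrac12\xi\zeta e^{-\xi^2\zeta^2\phi^2/2}.$$

Together with (S.2), this gives $|m'(0)|\le C\zeta^2n^{-2}$. Finally,

$$m''(0)=-2v(1-2\alpha)^2\int_0^\infty k(z)f_\phi''(z/\zeta)\,dz\ge c,$$

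because the integral tends to $f_\phi''(0)\int_0^\infty k<0$, uniformly in $\phi$.

The function $p_\phi''$ is bounded and has bounded variation, while $\int|K|\le C$ and $\sup|K|\le C\zeta$. Therefore $|m''|\le C$ and $|m''(u)-m''(0)|\le C\zeta|u|$. Since $\zeta t\to0$, Taylor's formula gives (a) and (b). ∎

### S1.2. Proof of Theorem 4.1

The function $\Xi$ is increasing and concave with $\Xi(0)=0$, hence subadditive. Hölder's inequality, and the bound $|g|^q\le t^{q-2}g^2$ on $\{|g|>t\}$, give $\int|g|^q\,\mathbb I(|g|>t)\le\Xi(G)$. Integrating parts (a) and (b) of Lemma S1.3 against $f_X$, we obtain

$$\|g\|_q^q\le C\{\mathbb ET+\Xi(G)+r_n^q\}.\tag{S.3}$$

The residuals have a bounded density, so part (c) gives $\mathrm{Var}(T)\le Cr_n^{2q}$. By Chebyshev's inequality and Lemma S1.1, with probability at least $1-\gamma$,

$$\mathbb ET\le T_++Cr_n^q\qquad\text{and}\qquad cG\le\mathbb EU\le2U_++C\sigma.$$

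By part (d), $\Xi(\sigma)\le Cr_n^q$. Substitution in (S.3) proves the coverage statement.

For the expected size, $\mathbb ET_+\le C(\|g\|_q^q+r_n^q)$ and $\mathbb EU_+\le C(\|g\|_2^2+\sigma)$. By concavity, $\mathbb E\,\Xi(U_+)\le C(\|g\|_2^q+r_n^q)$. Jensen's inequality and $\|g\|_q\le\|g\|_2$ complete the proof. ∎

## S2. The lower bound

### S2.1. Necessary lemmas

Subtracting $\mu_0$, we may take $\mu_0=0$ and construct perturbations $g\in\Sigma(s,L/2)$. The design is uniform.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$, and let $\psi_Q$ be its rescaling to a cube $Q$. There is $c_1>0$ such that $\sum_Qb_Q\psi_Q\in\Sigma(s,L/2)$ whenever the cubes have disjoint interiors and $|b_Q|\le c_1\,\mathrm{side}(Q)^s$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(dy/p)$. Put

$$\Delta_u=\tfrac12\{p(\cdot-u)+p(\cdot+u)\}-p.$$

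**Lemma S2.1.** For $|u|\le b\le1/2$ we have $\|p(\cdot-u)-p\|\le C|u|$ and $\|\Delta_u\|\le Cb^a$. Under (A2), with $\iota=(2-a)/2$ and $|u'|\le b'\le b$,

$$|\langle\Delta_u,\Delta_{u'}\rangle|\le Cb^{a-\iota}(b')^{a+\iota}.\tag{S.4}$$

*Proof.* Under (A2′), the shifts of $p'$ and $p''$ by at most $1/2$ have bounded norm. Taylor's formula then gives both bounds.

Assume (A2). The density $p$ is bounded below on compact sets, and $p'$ is locally square integrable because $\kappa>1/2$. Together with the tail condition, this gives the first bound.

Let $y_0=1/\min(\alpha,1-\alpha)$. By the tail condition, the region $|y|>y_0$ contributes at most $Cb^2(b')^2$ to (S.4). On bounded sets, $|p(y)-p(0)|\le C|y|^\kappa$ and $|p''(y)|\le C|y|^{\kappa-2}$. Treating $|y|\le2b$ and $|y|>2b$ separately gives, for $|y|\le y_0$,

$$|\Delta_u(y)|\le Cb^2(b+|y|)^{\kappa-2}.$$

Since $\kappa\le a+\iota\le2$, the same bound for $u'$ implies $|\Delta_{u'}(y)|\le C(b')^{a+\iota}|y|^{-1/2-\iota}$. As $\iota<1/2$ and $\kappa<3/2$,

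$$\int_{\mathbb R} b^2(b+|y|)^{\kappa-2}|y|^{-1/2-\iota}dy=Cb^{a-\iota}.$$

This proves (S.4). Taking $u'=u$ and $b'=b$ gives the second bound. ∎

Suppose that the conditional density of the response is $\tilde p$ under the null, and a random family $(\tilde p_x)$ under the alternative. For two independent copies of this family, set

$$Z(Q)=n\int_Q\int\frac{(\tilde p_x-\tilde p)(\tilde p_x'-\tilde p)}{\tilde p}\,dy\,dx,$$

where the prime marks the second copy. The $\chi^2$ divergence between the two laws of the sample satisfies

$$1+\chi^2=\mathbb E\{1+Z([0,1]^d)/n\}^n\le\mathbb Ee^{Z([0,1]^d)}.\tag{S.5}$$

Their total variation distance is at most $(\chi^2)^{1/2}$.

**Lemma S2.2.** Suppose that the family $(\tilde p_x)$ is independent across the cubes of a partition with side $h$. Suppose also that, in $L_2(dy/\tilde p)$, the norms of $\tilde p_x-\tilde p$ and $\mathbb E\tilde p_x-\tilde p$ are always at most $\epsilon_1$ and $\epsilon_2$ respectively. If $nh^d\epsilon_1^2\le1$, then

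$$\ln(1+\chi^2)\le n\epsilon_2^2+n^2h^d\epsilon_1^4.$$

*Proof.* For each cube, $|Z(Q)|\le nh^d\epsilon_1^2$ and $\mathbb EZ(Q)\le nh^d\epsilon_2^2$. Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, and multiply over the $h^{-d}$ cubes. ∎

In each construction below, $\chi^2$ is made as small as desired by the choice of a constant $\delta>0$. This proves Theorem 4.2.

### S2.2. Proof of Theorem 4.2 in Case I

Take a partition with $h^s\asymp r_n$ and put $b=\delta h^s$. Then $nh^db^2\to0$ and $n^2h^db^4\le C\delta^4$.

If $s\ge s_*$, let $\phi\equiv1$ and $g=b\sum_Q\xi_Q\psi_Q$, with independent random signs $\xi_Q$. Lemma S2.1 gives $\epsilon_1=Cb$ and $\epsilon_2=Cb^a$. Since $D\le4a-4$, we have $nb^{2a}\le C\delta^2$. Lemma S2.2 applies, and $\|g\|_q\asymp b$.

Now let $f$ be normal and $\alpha=1/2$, so that $p$ is the $N(0,4)$ density. Let the $\xi_Q$ be independent, with the Gauss–Hermite distribution on an even number $N$ of nodes. They are bounded, bounded away from zero, and have the first $2N-1$ standard normal moments. On $Q$, put

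$$u=b\psi_Q,\qquad g=2u\xi_Q,\qquad \phi^2=1-u^2.$$

The null has $\phi\equiv1$. By Mehler's formula,

$$\frac{\tilde p_x(y)}{p(y)}=\sum_{m\ge0}\frac{u^m}{m!}\mathrm{He}_m(\xi_Q)\,\mathrm{He}_m(y/2).$$

The terms are orthogonal, and $\mathrm{He}_m(\xi)^2\le Cm!\,e^{\xi^2/2}$ by Cramér's inequality. Hence we may take $\epsilon_1=Cb$ and $\epsilon_2=Cb^{2N}$. Fix $N$ so large that $nb^{4N}\to0$, and then take $\delta$ small. ∎

### S2.3. Proof of Theorem 4.2 in Case II

*The prior.* Take $\phi\equiv1$, $h_j=2^{-j}$ and $b_j=c_1h_j^s$. Let $j_-$ be the first level with $b_j\le t$, and let $j_+$ be the first level with $b_j\le n^{-1/(2a)}$. We use the set of levels

$$\mathcal J=\{j_+\}\ \text{ if }q<a,\qquad \mathcal J=\{j_-,\dots,j_+\}\ \text{ if }q=a,\qquad \mathcal J=\{j_-\}\ \text{ if }q>a.$$

Let $\ell=|\mathcal J|$, so that $\ell\asymp\ln n$ when $q=a$. Let $j_0=\min\mathcal J$, and put

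$$\pi_j=\delta(n\ell)^{-1/2}b_j^{-a},\qquad j\in\mathcal J.$$

Then $\sum_j\pi_j\le C\delta\le1/2$.

Start with the dyadic cubes of level $j_0$. A cube $Q$ of level $j$ is activated with probability $\pi_j$. In that event, $g=\pm b_j\psi_Q$ on $Q$, with a fair sign. Otherwise its $2^d$ children are treated in the same way. All choices are independent, and $g=0$ on whatever remains after the last level.

Since $b_j\le t$ and $h_j^d\asymp b_j^D$,

$$nh_j^db_j^4\le Cb_j^{2a},\qquad nh_j^db_j^2\le Ct^{2a-2}\to0.\tag{S.6}$$

*The divergence.* Start two independent copies $g,g'$ of the construction from a cube $Q$ of level $j$. Put $\Theta_j=\max\{1,\mathbb Ee^{Z(Q)}\}$, and let $\Theta_j=1$ beyond the last level. By Lemma S2.1 and (S.6),

$$|Z(Q)|\le Cn\int_Q|gg'|\le1.$$

Let $\mathcal A$ be the event that at least one copy activates $Q$. Averaging over the signs turns the integrand of $Z(Q)$ into $\langle\Delta_{g(x)},\Delta_{g'(x)}\rangle$. The product $\pi_jb_j^a$ does not depend on $j$. Therefore (S.4) gives

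$$\mathbb E\{Z(Q);\mathcal A\}\le Cnh_j^d\pi_j\sum_{j'\ge j}\pi_{j'}b_j^{a-\iota}b_{j'}^{a+\iota}\le Cnh_j^d\pi_j^2b_j^{2a}.$$

By the Cauchy–Schwarz inequality and $a<2$,

$$\mathbb E\{Z(Q)^2;\mathcal A\}\le Cn^2h_j^{2d}\pi_jb_j^2\sum_{j'\ge j}\pi_{j'}b_{j'}^2\le Cn^2h_j^{2d}\pi_j^2b_j^4.$$

By (S.6), both bounds are at most $Ch_j^d\delta^2/\ell$. Outside $\mathcal A$ the children contribute independently. Hence

$$\mathbb Ee^{Z(Q)}\le\mathbb P(\mathcal A^c)\,\Theta_{j+1}^{2^d}+\mathbb P(\mathcal A)+Ch_j^d\delta^2/\ell.$$

It follows that

$$h_j^{-d}\ln\Theta_j\le h_{j+1}^{-d}\ln\Theta_{j+1}+C\delta^2/\ell.$$

Summing over $\mathcal J$ and using (S.5), we obtain $\ln(1+\chi^2)\le C\delta^2$.

*The separation.* Each cube of level $j\in\mathcal J$ is reached with probability at least $1/2$. Thus, for all three choices of $\mathcal J$,

$$\mathbb E\|g\|_q^q\ge c\sum_{j\in\mathcal J}\pi_jb_j^q\ge c\delta r_n^q.$$

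The cubes of level $j_0$ contribute independently to $\|g\|_q^q$, and each contributes at most $h_{j_0}^db_{j_0}^q$. The variance of $\|g\|_q^q$, divided by its squared mean, is therefore at most

$$Ch_{j_0}^d/\pi_{j_0}\le C\delta^{-1}\ell^{1/2}t^{D/2+2a-2}\to0.$$

Conditioning the prior on $\|g\|_q^q\ge\frac12\mathbb E\|g\|_q^q$ changes the mixture by $o(1)$ in total variation. ∎

### S2.4. Proof of Theorem 4.2 in Case III

Here the scale is random, with a law that depends on the perturbation. This law is chosen to cancel most of the second-order effect of the perturbation.

*Step 1: a Hermite approximation.* Let $e_m=f^{(2m)}/(2^mm!)$. In $L_2(\mathbb R,dz/f)$, the squared norm of $e_m$ is $\binom{2m}{m}4^{-m}\le1$, and that of $e_m'$ lies in $[1,2m+1]$. The $e_m'$ form an orthogonal basis of the odd functions. For $|\tau|<1$, the $N(0,1+\tau)$ density equals $\sum_m\tau^me_m$.

Expand

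$$(\alpha-\tfrac12)\,\mathrm{sgn}(z)f''(z)=\sum_{m\ge0}\theta_me_m'(z).\tag{S.7}$$

The coefficients are bounded. We claim that the terms with $m>N$ have total norm at most $CN^{-1/4}$.

To see this, replace $\mathrm{sgn}$ by its linear interpolation on $[-N^{-1/2},N^{-1/2}]$. The change in the left side has squared norm $O(N^{-1/2})$. The new left side has the form $Ff$, with $\int(F')^2f=O(N^{1/2})$. The Hermite tail of $F$ beyond degree $N$ has squared $L_2(f)$ norm at most $N^{-1}\int(F')^2f$. This proves the claim.

*Step 2: signed scale mixtures.* Fix $0<\tau_0\le1/12$ with $\sqrt{1\pm\tau_0}\in[1/B,B]$. Consider a polynomial of degree at most $2N$ that is bounded by one on $[-\tau_0,\tau_0]$. By the Bernstein–Walsh inequality, it is bounded by $(1+\sqrt2)^{2N}\le6^N$ on the disc of radius $\tau_0$. Its $m$th coefficient is therefore at most $6^N\tau_0^{-m}$ in absolute value.

By the Hahn–Banach and Riesz theorems, there are signed measures $\nu_1,\nu_2$ on $[-\tau_0,\tau_0]$ such that

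$$\int\tau^md\nu_1=\theta_m\mathbb I(1\le m\le N),\qquad\int\tau^md\nu_2=-v\,\mathbb I(m=1),\qquad 0\le m\le2N,$$

and whose total variations have a sum $\Lambda$ with $c\le\Lambda\le CN(6/\tau_0)^N$.

Write $f^\nu$ for the $\nu$-mixture of the $N(0,1+\tau)$ densities, and put $p^\nu=2vf^\nu\circ\rho_\alpha$. The moments of $\nu_1$ and $\nu_2$ of order $m>2N$ are bounded by $\Lambda\tau_0^m$. Hence, in $L_2(dz/f)$,

$$(f^{\nu_1})'=\sum_{m=1}^N\theta_me_m'+O(N^22^{-N}),\qquad f^{\nu_2}=-\tfrac v2f''+O(N^22^{-N}).\tag{S.8}$$

*Step 3: the conditional densities.* Let $\nu_0$ be the sum of a point mass $1-1/N$ at zero and the measure $(|\nu_1|+|\nu_2|)/(N\Lambda)$. For $|u|\le\min\{1,1/(N\Lambda)\}$, the measure

$$\nu(u)=\nu_0+u\nu_1+u^2\nu_2$$

is a probability measure. Define

$$P_u(y)=p^{\nu(u)}(y-u-\theta_0u^2).$$

For $|\phi^2-1|\le\tau_0$, the function $p_\phi''$ is smooth apart from one jump and has Gaussian tails. Thus $\|p_\phi''(\cdot-u)-p_\phi''\|\le C|u|^{1/2}$ for bounded $u$. Taylor's formula in $L_2(dy/p)$ gives

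$$P_u=P_0+uF_1+u^2F_2+O(\Lambda|u|^{5/2}),$$

where $\|F_1\|\le C\Lambda$ and

$$F_2=\tfrac12p''-\theta_0p'-(p^{\nu_1})'+p^{\nu_2}+O(1/N).$$

The identity $w^2=(2\alpha-1)w+v$ turns the last expression into

$$F_2=2vw\cdot\left[\{(\alpha-\tfrac12)f''-\theta_0f'-(f^{\nu_1})'\}\circ\rho_\alpha\right]+2v\left[\{\tfrac v2f''+f^{\nu_2}\}\circ\rho_\alpha\right]+O(1/N).$$

Since $\rho_\alpha\ge0$, equations (S.2), (S.7) and (S.8) give $\|F_2\|\le CN^{-1/4}$.

*Step 4: the divergence.* Take $h^s\asymp r_n$, $b=\delta h^s$ and $u(x)=b\sum_Q\xi_Q\psi_Q(x)$, with independent random signs. For small $\delta$, the curve $g=u+\theta_0u^2$ belongs to $\Sigma(s,L/2)$, and $\|g\|_q\ge cb$.

Apply Lemma S2.2 with $\tilde p=P_0$ and $\tilde p_x=P_{u(x)}$. Since $P_0\ge p/2$, we may take

$$\epsilon_1=C\Lambda b,\qquad\epsilon_2=C(b^2N^{-1/4}+\Lambda b^{5/2}).$$

Let $N=\lfloor c_2\ln n\rfloor$. For small $c_2$, the quantity $\Lambda$ is bounded by an arbitrarily small power of $n$. Also $b=n^{-1/4+o(1)}$ and $h^d=n^{-D/4+o(1)}$, with $D>4$. We can therefore fix $c_2$ so that

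$$N\Lambda b,\qquad nh^d\Lambda^2b^2,\qquad n\Lambda^2b^5,\qquad n^2h^d\Lambda^4b^4$$

all tend to zero. It follows that

$$\ln(1+\chi^2)\le Cnb^4N^{-1/2}+o(1)\le C\delta^4+o(1).$$

*Step 5: priors on scale functions.* Divide $[0,1]^d$ into much smaller cubes. Given $u$, let $\phi^2=1+\tau$ be constant on each of them, with $\tau$ drawn independently from $\nu(u(x))$ at the centre $x$ of the cube. Under the null, draw $\tau$ from $\nu_0$.

Keep $n$ fixed and let the mesh tend to zero. The probability that two design points share a small cube tends to zero, and $x\mapsto\nu(u(x))$ is continuous in total variation. The two marginal laws of the sample therefore converge in total variation to those of Step 4. A sufficiently fine mesh gives the required priors on $\mathcal M_s$. ∎

## S3. Tests and confidence balls

### S3.1. Proof of Theorem 4.3

The lower bound is Theorem 4.2 with $\eta<1-\gamma$.

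For the upper bound, use Theorem 4.1 at level $\gamma/2$, and reject when $\widehat r>C'r_n$. By Markov's inequality, the error of the first kind is at most $\gamma/2$ if $C'$ is large. If $\|g\|_q\ge2C'r_n$, the coverage statement bounds the error of the second kind by $\gamma/2$. ∎

### S3.2. Proof of Theorem 5.1

*Part (i).* By (7), it suffices to find a centre in $\Sigma(s,L)$ whose $L_2$ risk is $O(n^{-s'/(2s'+d)})$ on every $\mathcal M_{s,s'}$. We use standard penalized selection over nets.

Consider the grid points $s_j=s+j/\ln n\le S$, $j\ge0$, and put $\eta_j=n^{-s_j/(2s_j+d)}$. There is $L'$ such that $\Sigma(s',L)\subset\Sigma(s_j,L')$ whenever $s_j\le s'$. Let $\mathcal N_j$ be a minimal $\eta_j$-net, in supremum norm, of $\Sigma(s,L)\cap\Sigma(s_j,L')$, with its points in that set.

The entropy bound for Hölder balls [20, Theorem 2.7.1] gives

$$\ln|\mathcal N_j|\le C\eta_j^{-d/s_j}=Cn\eta_j^2.$$

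The constant in its proof is uniform for smoothness in $[s,S]$.

For $m\in\Sigma(s,L)$, the variable $\rho_\alpha(Y-m(X))-\rho_\alpha(Y-\mu(X))$ is bounded in absolute value by $|m-\mu|(X)\le2L$. Because $p$ is positive and continuous, its mean $\mathcal R(m)$ is of exact order $\|m-\mu\|_2^2$. Let $\mathcal R_n(m)$ be its empirical mean.

By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$,

$$|\mathcal R_n(m)-\mathcal R(m)|\le\tfrac12\mathcal R(m)+C_2(\eta_j^2+x/n)\qquad\text{for all }j\text{ and all }m\in\mathcal N_j.$$

Let $\widehat\mu$ minimize the empirical check loss plus $C_2\eta_j^2$, over all $j$ and $m\in\mathcal N_j$. Compare it with a point of $\mathcal N_j$ nearest to $\mu$, for the largest $s_j\le s'$. On the event above, this gives $\|\widehat\mu-\mu\|_2^2\le C(\eta_j^2+x/n)$. Integrating over $x$ and using $\eta_j\asymp n^{-s'/(2s'+d)}$ proves (i).

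*Part (ii).* Take the priors of Theorem 4.2 with $\mu_0=0$ and $\eta<1-2\gamma$. Under the second prior, honesty gives $\|\widehat\mu\|_q+\widehat r\ge cr_n$ with probability at least $1-\gamma$. Under the first prior, this event has probability at least $1-\gamma-\eta$.

Under the first prior we also have $\|\widehat\mu\|_q\le\widehat r$ with probability at least $1-\gamma$. Hence $2\widehat r\ge cr_n$ with probability at least $1-2\gamma-\eta$. The first prior is carried by $\mathcal M_{s,s'}$, so the maximal expected radius there is at least $c'r_n$.

For the other term, take $h\asymp n^{-1/(2s'+d)}$, $\phi\equiv1$ and the uniform design. Consider the curves $\delta h^{s'}\sum_Q\xi_Q\psi_Q$ with $\xi_Q\in\{0,1\}$. For small $\delta$, they lie in $\Sigma(s,L)\cap\Sigma(s',L)$. By the Varshamov–Gilbert bound, $\exp(ch^{-d})$ of them are pairwise at $L_q$ distance at least $2c\delta h^{s'}$. By Lemma S2.1, their Kullback–Leibler divergences from the zero curve are at most $C\delta^2h^{-d}$.

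For small $\delta$, Fano's method [21, Theorem 2.5] shows that, under one of these curves, $\|\widehat\mu-\mu\|_q\ge c\delta h^{s'}$ with probability at least $3/4$. By honesty, $\widehat r\ge c\delta h^{s'}$ with probability at least $1/4$ under that curve. ∎
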